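# Mismatch Coefficients Multiply in Policy Evaluation with a Learned Reward: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation from human feedback uses transitions from a behavior policy and preferences from a second distribution. Li, Ji, Chen and Wang (2024) give an error bound in which the mismatch coefficients $\kappa_1,\kappa_2$ of these datasets add, and a simple reward needs few human labels. We determine how far these conclusions extend. We assume standard Bellman completeness and a reward class with approximation error $\epsilon$ *on the preference distribution*. For deterministic target policies with horizon $H$, we find the minimax error up to a factor $O(H^2)$, with no logarithmic gap. Unless the preferences suffice to learn the whole value class, it contains the term $\kappa_1(\kappa_2\epsilon)^{1/(2H-2)}$, however many trajectories are logged. Even for $\epsilon=0$, the number of trajectories must then be exponential in $H$. If transitions are not linked into trajectories, the reward model is of no use in the worst case once $H\ge3$. The obstruction persists for Hölder value functions, smooth dynamics and a small ReLU reward model.

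## 1 Introduction

In reinforcement learning from human feedback, a reward model is fitted to comparisons and then applied to logged transitions. Off-policy evaluation (OPE) therefore involves three distributions: the target occupancy $q$, the transition distribution $\mu$, and the preference distribution $\eta$. One usually assumes that $\mu$ and $\eta$ each cover $q$, with coefficients $\kappa_1$ and $\kappa_2$. They need not cover each other.

Li et al. (2024) analyze this pipeline with ReLU networks. Their Theorem 4.6 multiplies the reward error by $\kappa_1+\kappa_2$, and they stress that neither mismatch amplifies the other. Their reward theorem, however, controls the error under $\eta$, while their Appendix B also applies it under $\mu$. Accuracy under $\eta$ is what held-out comparisons can check. This raises the question we study: *is a reward model that is accurate on its own data enough for an additive bound, by any algorithm?*

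One might expect so. Such a model gives the target policy nearly the right value, and under Bellman completeness the transitions suffice to evaluate the true reward. The difficulty lies in combining these facts. The learner cannot tell on which logged transitions the reward model should be trusted.

**Our results.** Let $K$ and $K_{HF}$ be the transition and preference sample sizes. Let $d_{\mathcal F}\ge d_{\mathcal G}$ bound the log-cardinalities of the value and reward classes.

- With trajectory data, the minimax error, truncated at one, has order
$$
\kappa_1\sqrt{\frac{d_{\mathcal F}}K}+\kappa_2\sqrt{\frac{d_{\mathcal G}}{K_{HF}}}
+\min\left\{\kappa_2\sqrt{\frac{d_{\mathcal F}}{K_{HF}}},\ \ \kappa_1\Big(\kappa_2\epsilon+\frac{d_{\mathcal F}}K\Big)^{\frac1{2H-2}}\right\}
$$
up to a factor $O(H^2)$. The first two terms are the expected ones. The third is new.
- With independent transitions at each step and $H\ge3$, the second entry of the minimum disappears. We also give a nonparametric version of this lower bound.
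- We give three conditions, each of which restores additivity.

Li et al. assume that the reward can be approximated uniformly and that the transition operator smooths every network in the fitted class. Our examples lie outside these assumptions, so they do not refute that theorem. They show that it cannot be extended to standard completeness and in-distribution reward accuracy, and they identify the rate that takes its place.

### 1.1 Related Work

**Learning from preferences.** Zhan et al. (2024) and Li, Boots and Cheng (2023) give policy learning guarantees with separate coverage terms for rewards and dynamics, assuming a realizable reward. The latter fit rewards and values jointly, as our estimator does. Bhargava et al. (2024) and Frauen et al. (2026) study one-step evaluation from preferences. Ren and Xie (2026) study trajectory-level supervision. We know of no earlier lower bound that forces the mismatch coefficients of the two datasets to multiply.

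**Off-policy evaluation.** With observed rewards, completeness and coverage give polynomial sample complexity (Chen and Jiang, 2019; Duan and Wang, 2020; Ji et al., 2022; Wang et al., 2024). The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024), the latter including trajectory data. We borrow their device of hiding state types in a random partition. Their instances violate Bellman completeness. Ours satisfy it exactly, at every state and action, and become easy if the reward is revealed.

**Misspecification.** Amortila, Jiang and Szepesvári (2023) determine approximation factors for linear value estimation. Amortila, Cao and Krishnamurthy (2024) show that distribution shift need not amplify sup-norm misspecification. Both concern a single data distribution. With two, we find that even the power of $\epsilon$ changes.

**Notation.** We write $q(f)=\int f\,dq$, $\|f\|_\mu^2=\mu(f^2)$, $a\wedge b=\min(a,b)$ and $[N]=\{1,\dots,N\}$. Also $1+\chi^2(q,\mu)=\sum_xq(x)^2/\mu(x)$. Constants $c,C>0$ are absolute unless stated otherwise.

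## 2 Preliminaries

### 2.1 Markov Decision Process

We consider finite state and action spaces of unrestricted size, a horizon $H\ge2$, unknown kernels $P_h$, and unknown rewards $r_h\in[0,1]$. The initial law $\xi$ and the deterministic target policy $\pi$ are known. Let $q_h$ be the law of $(s_h,a_h)$ under $\pi$. We want to estimate $v^\pi=\sum_hq_h(r_h)$. Define
$$
\mathcal P_hf(s,a)=\mathbb E\big[f(s_{h+1},\pi_{h+1}(s_{h+1}))\mid s_h=s,a_h=a\big],\qquad \mathcal T_hf=r_h+\mathcal P_hf .
$$

### 2.2 Data

An unknown Markov behavior policy $\pi_0$, started from $\xi$, has occupancies $\mu_h$. The transition data contain no rewards and come in one of two formats.

- *Trajectories:* $K$ independent episodes of $\pi_0$.
- *Unlinked transitions:* for each $h$, $K$ triples $(s,a,s')$ with $(s,a)\sim\mu_h$, all independent.

Preferences follow the model of Li et al. and are independent of the transitions. For each $h$ we observe $K_{HF}$ independent comparisons. Each offers two independent state-action pairs $x^{(1)},x^{(2)}$ from an unknown law $\eta_h$, together with an anchor of reward zero. The rater chooses among them with probabilities proportional to $e^{r_h(x^{(1)})}$, $e^{r_h(x^{(2)})}$ and $1$.

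### 2.3 Function Classes

The learner knows finite value classes $\mathcal F_h$, each containing $0$, with $\mathcal F_{H+1}=\{0\}$. It also knows finite reward classes $\mathcal G_h$ of $[0,1]$-valued functions. We require $\log|\mathcal F_h|\le d_{\mathcal F}$ and $\log|\mathcal G_h|\le d_{\mathcal G}$, where $5\le d_{\mathcal G}\le d_{\mathcal F}$.

## 3 Preference-Based Evaluation with a Projected Reward

The transitions can evaluate any reward in
$$
\mathcal U_h=\{u=f-f':\ f,f'\in\mathcal F_h,\ 0\le u\le1\}.
$$
For $u\in\mathcal U_{h+1}$, let $\widehat{\mathcal P}_hu\in\mathcal U_h$ be a least-squares fit of $u(s',\pi_{h+1}(s'))$ on $(s,a)$ over the step-$h$ transitions.

It remains to convert a reward model into a member of $\mathcal U_h$. Let $\widehat\ell_h(g)$ be the average negative log-likelihood of the step-$h$ comparisons, with the anchor's score fixed at zero. Put $\Delta_h(g)=\widehat\ell_h(g)-\min_{\mathcal G_h}\widehat\ell_h$. We compare $g$ with $u$ only on episodes that have so far agreed with the target:
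$$
\widehat D_h(g,u)=\frac1K\sum_{k=1}^K\mathbf 1\{a_{t,k}=\pi_t(s_{t,k})\text{ for all }t<h\}\;|g-u|\big(s_{h,k},\pi_h(s_{h,k})\big).
$$

**Algorithm 1.** Let $\Phi(x)=2H\kappa_1x^{1/(2H-2)}$, with $\kappa_1,\kappa_2$ as in Assumption 4.3 below.

1. For each $h$, choose $(\widehat g_h,\widehat u_h)\in\mathcal G_h\times\mathcal U_h$ to minimize $\kappa_2\sqrt{\Delta_h(g)}+\Phi(\widehat D_h(g,u))$.
2. Output $\widehat v=\sum_{h=1}^Hq_1\big(\widehat{\mathcal P}_1\cdots\widehat{\mathcal P}_{h-1}\widehat u_h\big)$.

## 4 Main Results

**Assumption 4.1 (Bellman completeness).** $\mathcal T_hf\in\mathcal F_h$ for all $h$ and all $f\in\mathcal F_{h+1}$.

**Assumption 4.2 (Reward accuracy).** For each $h$, some $g_h^*\in\mathcal G_h$ satisfies $\|g^*_h-r_h\|_{\eta_h}\le\epsilon$.

**Assumption 4.3 (Coverage).** For each $h$, we have $1+\chi^2(q_h,\mu_h)\le\kappa_1^2$ and $1+\chi^2(q_h,\eta_h)\le\kappa_2^2$, where $\kappa_1,\kappa_2\ge2$.

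Our coefficients are per step, whereas Li et al. sum theirs over steps. Their restricted divergences are at most the full ones, so our lower bounds also hold under restricted coverage.

The minimax error is
$$
\mathfrak M=\sup_{(\mathcal S,\mathcal A,\xi,\pi,\mathcal F,\mathcal G)}\ \inf_{\widehat v}\ \sup_{(P,r,\pi_0,\eta)}\mathbb E|\widehat v-v^\pi|,
$$
where the inner supremum is subject to Assumptions 4.1–4.3. Define
$$
\mathcal E_{\rm add}=\kappa_1\sqrt{\frac{d_{\mathcal F}}K}+\kappa_2\sqrt{\frac{d_{\mathcal G}}{K_{HF}}},\qquad
\mathcal E_{\rm full}=\kappa_2\sqrt{\frac{d_{\mathcal F}}{K_{HF}}},\qquad
\mathcal E_{\rm prod}=\kappa_1\Big(\kappa_2\epsilon+\frac{d_{\mathcal F}}K\Big)^{\frac1{2H-2}}.
$$

**Theorem 4.4 (Minimax error).** *For all parameter values above, $c\,(1\wedge\mathcal E)\le\mathfrak M\le CH^2(1\wedge\mathcal E)$, where*

1. *$\mathcal E=\mathcal E_{\rm add}+(\mathcal E_{\rm full}\wedge\mathcal E_{\rm prod})$ for trajectories and $H\ge2$;*
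2. *$\mathcal E=\mathcal E_{\rm add}+\mathcal E_{\rm full}$ for unlinked transitions and $H\ge3$.*

*The lower bounds hold even if every compared item is labeled with its exact reward.*

*Proof.* See Appendices A and B. ∎

The next result replaces the finite value classes by smoothness classes.

**Theorem 4.5 (A smooth example).** *Fix $\alpha>0$, $d\ge1$ and $\zeta>\alpha/d$. For all $K$ and $K_{HF}$, there is a family of problems on $[0,1]^d$ with two actions and $H=3$ such that:*

- *Assumptions 4.1–4.3 hold with $\epsilon=0$ and $\kappa_1=\kappa_2=2$, and each $\mathcal F_h$ is an $\alpha$-Hölder ball of constant radius;*
- *the dynamics are deterministic and $C^\infty$, and $\pi_0$ is known;*
- *each $\mathcal G_h$ consists of one ReLU network of constant width and depth $O(\log(K+K_{HF}))$.*

*From unlinked transitions and preferences, every estimator has worst-case expected error at least $cK_{HF}^{-\zeta}$. Constants depend only on $\alpha,d,\zeta$.*

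*Proof.* See Appendix C. ∎

**Proposition 4.6 (When mismatches add).** *Under Assumptions 4.1–4.3, in either data format, the expected error can be made at most $CH^2(\mathcal E_{\rm add}+\kappa_2\epsilon+e)$, where*

1. *$e=0$ if $\mathcal G_h\subseteq\mathcal F_h$ for all $h$;*
2. *$e=\kappa_1\epsilon$ if also $\|g_h^*-r_h\|_{\mu_h}\le\epsilon$ for all $h$;*
3. *$e=\kappa_2\sqrt{d_{\mathcal F}/N}$ if $N$ unlabeled draws from each $\eta_h$ are available.*

*Proof.* See Appendix A. ∎

We discuss three consequences.

**(I) The mismatches multiply.** With a known reward, the error is $O(H^2\kappa_1\sqrt{d_{\mathcal F}/K})$. With known dynamics, it is $O(H\kappa_2(\epsilon+\sqrt{d_{\mathcal G}/K_{HF}}))$. These follow from (1) and (2) below. The joint problem is far harder than their sum. By Theorem 4.4, a small error $\delta$ requires either $K_{HF}\ge c\kappa_2^2d_{\mathcal F}/\delta^2$, or both
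$$
\kappa_2\,\kappa_1^{2H-2}\,\epsilon\le(C\delta)^{2H-2}\qquad\text{and}\qquad K\ge d_{\mathcal F}\Big(\frac{\kappa_1}{C\delta}\Big)^{2H-2}.
$$
Thus $\epsilon$ is multiplied by $\kappa_2$ and by one factor $\kappa_1^2$ for every transition. The estimation error $\sqrt{d_{\mathcal G}/K_{HF}}$ is not amplified in this way.

**(II) A simple reward model need not save labels.** In Theorem 4.5 the reward model is known and is exact wherever the target goes. The required number of comparisons still suffers the curse of the state dimension $d$.

**(III) What repairs the bound.** Uniform approximation gives case 2 of Proposition 4.6, and with it the factor $\kappa_1+\kappa_2$ of Li et al. Case 3 needs no further structural assumption. Unlabeled queries from the preference distribution suffice.

## 5 Proof Sketch

**Upper bound.** Episodes that agree with $\pi$ before step $h$ define a measure $\nu_h\le q_h$. The reward model can therefore be trusted under $\nu_h$. Coverage implies that an event of target probability $m$ keeps $\nu_h$-mass at least $(m/(2H\kappa_1))^{2H-2}$. Matching the reward model to $\mathcal U_h$ under $\nu_h$ and inverting this inequality gives $\mathcal E_{\rm prod}$.

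**Lower bound.** Each state in a region of target mass $m$ carries a hidden bit, which the reward model reads at the last step. The bit starts equal to the true reward, and any deviation from $\pi$ redraws it. Deviating episodes thus provide coverage but no information. Informative episodes have probability $\lambda=(Cm/\kappa_1)^{2H-2}$. If $K\lambda\lesssim d_{\mathcal F}$, there are too few of them. If $\lambda\lesssim\kappa_2\epsilon$, we can cancel them with an equal mass of episodes that carry the wrong bit.

## 6 Conclusion

Bellman completeness and a reward model that is accurate on its own data do not combine additively. We have determined the resulting minimax error in both sample sizes, both mismatch coefficients, both class sizes and the approximation error. We leave open the remaining factor $H^2$ and the exact rate for stochastic target policies.

## A Proof of the Upper Bounds

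Throughout the appendices, $n=K_{HF}$ and $L=H-1$. By Cauchy–Schwarz, $q_h(|f|)\le\kappa_1\|f\|_{\mu_h}$ and $q_h(|f|)\le\kappa_2\|f\|_{\eta_h}$.

**Step (i): Evaluating rewards in $\mathcal U_h$.** Completeness gives $r_h=\mathcal T_h0\in\mathcal U_h$. It also gives $\mathcal P_t\mathcal U_{t+1}\subseteq\mathcal U_t$, because $\mathcal P_t(f-f')=\mathcal T_tf-\mathcal T_tf'$ and $\mathcal P_t$ preserves the range $[0,1]$.

For $u\in\mathcal U_{t+1}$ and $u'\in\mathcal U_t$, let $X$ be the squared loss of $u'$ minus that of $\mathcal P_tu$ on one transition. Then $\mathbb EX=\|u'-\mathcal P_tu\|_{\mu_t}^2$, $|X|\le1$ and $\mathbb EX^2\le4\mathbb EX$. The sample mean of $X$ is nonpositive at the least-squares fit. Lemma D.1 therefore gives
$$
\mathbb E\max_{u\in\mathcal U_{t+1}}\|\widehat{\mathcal P}_tu-\mathcal P_tu\|^2_{\mu_t}\le Cd_{\mathcal F}/K.
$$
If $u_t=\widehat{\mathcal P}_tu_{t+1}$ for $t<h$, then $q_1(u_1)-q_h(u_h)=\sum_{t<h}q_t(u_t-\mathcal P_tu_{t+1})$. Hence, for any data-dependent $\widehat u_h\in\mathcal U_h$, step 2 of Algorithm 1 satisfies
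$$
\mathbb E|\widehat v-v^\pi|\le CH^2\kappa_1\sqrt{d_{\mathcal F}/K}+\sum_h\mathbb E\,q_h(|\widehat u_h-r_h|).\tag{1}
$$
This holds in both data formats. We now fix $h$ and mostly omit it.

**Step (ii): The likelihood.** Let $X$ be the log-loss of $g$ minus that of $r$ on one comparison. The Hessian of $\log(1+e^{t_1}+e^{t_2})$ is positive definite on the compact set $[0,1]^2$. Thus $c\|g-r\|_\eta^2\le\mathbb EX\le C\|g-r\|^2_\eta$. Also $|X|\le\sum_{i=1}^2|g-r|(x^{(i)})$. Lemma D.1 gives $Z\ge0$ with $\mathbb EZ\le Cd_{\mathcal G}/n$ such that
$$
c\|g-r\|_\eta^2-Z\le\widehat\ell(g)-\widehat\ell(r)\le C\|g-r\|_\eta^2+Z\qquad\text{for all }g\in\mathcal G.
$$
Consequently
$$
\Delta(g^*)\le C\epsilon^2+2Z,\qquad \|g-r\|_\eta^2\le C(\Delta(g)+\epsilon^2+Z).\tag{2}
$$
The same argument applies to the class $\mathcal U$, which contains $r$. Maximum likelihood over $\mathcal U$ therefore has $\mathbb E\,q(|\widehat u-r|)\le C\mathcal E_{\rm full}$. With (1), this gives error $CH^2(\mathcal E_{\rm add}+\mathcal E_{\rm full})$ in both formats.

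**Step (iii): A general projection bound.** Suppose $\widehat D(g,u)$ is an average of $N$ i.i.d. $[0,1]$-valued variables with mean $D(g,u)$. Suppose $\Phi$ is increasing and concave, $\Phi(0)=0$, and
$$
q(|g-u|)\le\Phi(D(g,u))\qquad\text{on }\mathcal G\times\mathcal U.\tag{3}
$$
We claim that the minimizer of $\Psi(g,u)=\kappa_2\sqrt{\Delta(g)}+\Phi(\widehat D(g,u))$ satisfies
$$
\mathbb E\,q(|\widehat u-r|)\le C\kappa_2\big(\epsilon+\sqrt{d_{\mathcal G}/n}\big)+C\,\Phi\big(D(g^*,r)+d_{\mathcal F}/N\big).\tag{4}
$$
Lemma D.1 gives $Z'\ge0$ with $\mathbb EZ'\le Cd_{\mathcal F}/N$ such that $D\le2\widehat D+2Z'$ and $\widehat D\le\frac32D+Z'$ uniformly. By (2), (3) and the subadditivity of $\Phi$,
$$
q(|\widehat u-r|)\le\kappa_2\|\widehat g-r\|_\eta+\Phi(D(\widehat g,\widehat u))
\le C\big[\Psi(\widehat g,\widehat u)+\kappa_2(\epsilon+\sqrt Z)+\Phi(Z')\big].
$$
Moreover,
$$
\Psi(\widehat g,\widehat u)\le\Psi(g^*,r)\le C\kappa_2(\epsilon+\sqrt Z)+C\Phi(D(g^*,r)+Z').
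$$
Jensen's inequality now proves (4).

**Step (iv): Change of measure.** Let $\rho_t(s)$ be the probability that $\pi_0$ plays $\pi_t(s)$ in state $s$ at step $t$. Define
$$
\nu_h(f)=\mathbb E_\pi\Big[f(s_h,a_h)\prod_{t<h}\rho_t(s_t)\Big].
$$
The statistic $\widehat D_h$ in Algorithm 1 has mean $D(g,u)=\nu_h(|g-u|)$. Since $\nu_h\le q_h$, we have $D(g^*,r)\le\kappa_2\epsilon$.

To verify (3), take $f$ with values in $[0,1]$ and $m=q_h(f)>0$. For $h=1$ we have $\nu_1=q_1$, and (3) is immediate. For $h\ge2$, put $y=m/(2H\kappa_1)\le1$.

At step 1, coverage says $\mathbb E_\xi[1/\rho_1]\le\kappa_1^2$. Hence $\mathbb P_\pi(\rho_1\le y/\kappa_1)\le\kappa_1y$. At a later step $t$, the set $\{(s,\pi_t(s)):\rho_t(s)\le y^2\}$ has $\mu_t$-mass at most $y^2$, and so has $q_t$-mass at most $\kappa_1y$. These events together have target probability at most $H\kappa_1y=m/2$. Restricting to their complement gives
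$$
\nu_h(f)\ge\frac m2\cdot\frac y{\kappa_1}\cdot y^{2(h-2)}\ge y^{2h-2}\ge y^{2L}.
$$
Thus $m\le2H\kappa_1\nu_h(f)^{1/(2L)}$, which is (3).

**Step (v): Conclusion.** By (1) and (4), Algorithm 1 has error at most $CH^2(\mathcal E_{\rm add}+\kappa_2\epsilon+\mathcal E_{\rm prod})$. If $\mathcal E_{\rm prod}\le1$, then $\kappa_2\epsilon\le\mathcal E_{\rm prod}$. The estimator $0$ has error at most $H$. Taking the best of these two estimators and that of Step (ii) proves the upper bounds in Theorem 4.4.

For case 1 of Proposition 4.6, we have $\mathcal G\subseteq\mathcal U$. Take $\widehat u$ to be the maximum likelihood estimator over $\mathcal G$ and use (1) and (2). For case 2, use (1) and (4) with $D=\|g-u\|_\mu^2$ and $\Phi(x)=\kappa_1\sqrt x$. For case 3, use $D=\|g-u\|_\eta^2$ and $\Phi(x)=\kappa_2\sqrt x$. ∎

## B Proof of the Lower Bounds in Theorem 4.4

At each step, we give the learner all $2n$ compared items with their exact rewards. It can then simulate the rater.

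**Step (i): Hypotheses.** Let $M=\lfloor(e^{d_{\mathcal F}}-1)/2\rfloor$. Since $d_{\mathcal F}\ge5$, we have $\log(M/4)\ge d_{\mathcal F}/2$. Let $U$ be uniform on $J=\{1,2,3\}^M$. A hypothesis $(i,\sigma)\in[M]\times\{0,1\}$ defines
$$
\theta(j)=\begin{cases}\sigma,&j_i\ne1,\\1-\sigma,&j_i=1.\end{cases}
$$
Let $\Theta$ be the set of these $2M$ functions. Put $\beta(b)=U(\theta=b)\in\{\frac13,\frac23\}$ and
$$
\bar U(j)=\frac{U(j)}{2\beta(\theta(j))}.
$$
Then $\bar U\ge\frac34U$, and $\theta(j)$ is a fair bit under $\bar U$.

**Step (ii): The instances.** The construction has three parameters: $m\in(0,\frac1{100}]$, a rational $\tau\in[0,1)$, and a law $\gamma$ on $\{0,1\}$ with both masses at least $\frac13$. Set
$$
p_1=\frac{200m}{\kappa_1^2},\qquad p_h=\frac{200m^2}{\kappa_1^2}\quad(2\le h\le L),\qquad
\lambda=m\prod_{h\le L}p_h=\Big(\frac{200m^2}{\kappa_1^2}\Big)^L.
$$
All $p_h$ are at most $\frac12$. The actions are $0$ and $1$, and the target always plays $1$.

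*States.* Every state has a component $j\in J$, which never changes during an episode. At steps $h\le L$, the states are $(j,\mathrm{out})$ and the *inner* states $(j,\omega)$ with label $\omega\in[N]$. At step $H$, they are $(j,\mathrm{out})$ and $(j,b)$ with $b\in\{0,1\}$. Initially $j\sim U$. Independently, the state is inner with probability $m$, with a uniform label.

*Types.* Each inner state has a hidden type in $\{0,1,*\}$. At step 1, for each $j$, a fraction $\tau$ of the labels have type $*$ and the rest have type $\theta(j)$. At steps $2,\dots,L$, each type has a third of the labels. We take $N$ such that all these sizes are integers. Moving to a type means drawing a uniform label of that type.

*Transitions.* For $h<L$, action 1 preserves the type and keeps an out state out. Action 0, from any state, *resets* to an inner state of type $b\sim\gamma$. At step $L$, action 1 sends type $b$ to $(j,b)$, type $*$ to $(j,1-\theta(j))$, and out to out. Action 0 at step $L$ leads to out.

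*Behavior.* At step $H$, $\pi_0$ plays 1. At earlier steps, it plays 1 with the following probabilities.

| State | Probability of action 1 |
|---|---|
| out | $\frac12$ at step 1, and $1$ afterwards |
| type $*$ | $1$ |
| type $b\in\{0,1\}$, step $h<L$ | $p_h$ |
| type $b\in\{0,1\}$, step $L$ | $p_L/(3\gamma(b))\in[p_L/2,\,p_L]$ |

*Rewards.* For $h<H$, let $r_h=0$ and $\mathcal G_h=\{0\}$. At step $H$, for either action, let
$$
r_H(j,b)=\theta(j),\qquad g(j,b)=b,\qquad\mathcal G_H=\{g\}.
$$
Both functions vanish at out states. The value is $v^\pi=m\beta(1)=m(1+\sigma)/3$.

*Preferences.* For $h<H$, let $\eta_h=q_h$. Put $w=8m^2/\kappa_2^2$. The law $\eta_H$ uses action 1 and draws

- $(j,\theta(j))$ with $j\sim\bar U$, with probability $w$;
- $(j,1-\theta(j))$ with $j\sim\bar U$, with probability $\tau^2w$;
- $(j,\mathrm{out})$ with $j\sim U$ otherwise.

**Step (iii): The assumptions.** Let $\mathcal F_h=\{0\}\cup\{\theta'(j)I_h(s,a):\theta'\in\Theta\}$, where
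$$
I_H=\mathbf 1\{s\text{ is not out}\},\qquad I_L=\mathbf 1\{s\text{ is inner and }a=1\},
$$
and $I_h=\mathbf 1\{s\text{ is inner or }a=0\}$ for $h<L$. Since $j$ is preserved and $\mathcal P_hI_{h+1}=I_h$, completeness holds. Also $|\mathcal F_h|=2M+1\le e^{d_{\mathcal F}}$.

Consider $\sum q_h^2/\mu_h$ for $h\le L$. Out states contribute at most $2$, and type $*$ contributes at most $m$. The remaining target mass lies on type $\theta(j)$. At $h=1$, it contributes at most $2m/p_1=\kappa_1^2/100$.

For $2\le h\le L$, conditionally on any $j$, the behavior resets at step $h-1$ with probability at least $\frac18$. Indeed, with probability at least $\frac14$ it starts out and resets at step 1. It then stays in types $\{0,1\}$, where action 0 has probability at least $\frac12$. It follows that
$$
\mu_h(j,\text{ type }\theta(j),\text{ action }1)\ge U(j)\cdot\tfrac18\cdot\tfrac13\cdot\tfrac{p_h}2 .
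$$
Both $q_h$ and $\mu_h$ are uniform on the labels of a type. These states therefore contribute at most $48m^2/p_h=0.24\kappa_1^2$. The total is at most $2+m+0.24\kappa_1^2\le\kappa_1^2$. Step $H$ follows from step $L$ by data processing.

For the preferences,
$$
1+\chi^2(q_H,\eta_H)\le2+2\cdot\frac43\cdot\frac{m^2}w=2+\frac{\kappa_2^2}3\le\kappa_2^2.
$$
Finally, $\|g-r_H\|_{\eta_H}^2=\tau^2w$. Assumption 4.2 thus holds provided that
$$
\sqrt8\,m\tau\le\kappa_2\epsilon.\tag{5}
$$

**Step (iv): Removing the labels.** For each $\sigma$, draw $i$ uniformly. Draw the partition of labels into types uniformly, independently for each $(h,j)$.

Condition on $i$, on the types visited, and on all data other than labels. The number of labels in the data is bounded independently of $N$. By Lemma D.2, for large $N$ their joint law is within total variation $\frac18$ of independent uniform labels. We may therefore delete the labels, at a cost of $\frac18$ under each prior.

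Every remaining observation has the form $(z,j)$, where $z$ collects everything except $j$. We will check the conditions of Lemma D.3, with total information at most $d_{\mathcal F}/2$. The two original mixtures are then at distance at most $\frac12+\frac28=\frac34$. Their values differ by $m/3$, so (7) gives
$$
\mathfrak M\ge m/24.\tag{6}
$$

Preference items at steps $h<H$ have information zero. At step $H$, $z$ is either "out" or the pair $(b,\theta(j))$. Its law is the same under all hypotheses, because $\theta(j)$ is fair under $\bar U$. Given a reward $b'$ at a state that is not out, $j$ is uniform on $\{\theta=b'\}$. This law has divergence $1/\beta(b')-1\le2$ from $U$. Each item thus has information at most $4w$. If $m\le\mathcal E_{\rm full}/100$, all items together contribute at most $8nw\le d_{\mathcal F}/4$.

**Step (v): The transition data.** We use three choices of parameters.

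*Case I: trajectories, with $\lambda\le\kappa_2\epsilon/8$.* Take $\gamma$ uniform. An episode that starts in type $\theta(j)$ plays only action 1 with probability $\Pi=\frac23\prod_{h\le L}p_h$. Choose $\tau=\Pi/(1+\Pi)$. Then $m\tau\le\lambda$, so (5) holds.

The law of the initial status and the actions depends on neither $j$ nor the hypothesis. If an episode resets and ends at some $(j,b)$, then $b$ is a fresh fair bit. If it starts inner and plays only action 1, it has type $*$ with probability exactly $\frac12$, since $\tau=(1-\tau)\Pi$. Its final bit is again fair given $j$. Trajectories therefore have information zero.

*Case II: trajectories, with $\lambda\le d_{\mathcal F}/(8K)$.* Take $\tau=0$ and $\gamma=\beta$, so (5) is trivial. The part of $z$ observed before the action at step $L$ is independent of $j$ and of the hypothesis. Given this history, an inner state at step $L$ has type $b\sim\beta$. For each $b$, it then plays 1 and ends with bit $b$ with probability $p_L/3$. Hence the law of $z$ does not depend on the hypothesis.

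After a reset, the type is independent of $j$. So $j$ can be nonuniform given $z$ only if the episode starts inner and plays 1 at all steps before $L$. This event has probability $\lambda/p_L$. On it there are two possibilities.

- The next action is 1, with probability $2p_L/3$. The conditional law of $j$ then has divergence at most $2$ from $U$.
- The next action is 0. The conditional density of $j$ relative to $U$ is then $\frac{1-p_L/(3\beta(\theta(j)))}{1-2p_L/3}$, which is within $p_L/2$ of $1$.

One trajectory has information at most $(\lambda/p_L)(4p_L/3+p_L^2/4)\le2\lambda$. All trajectories together contribute at most $d_{\mathcal F}/4$.

*Case III: unlinked transitions, with $L\ge2$.* Take $\tau=0$ and $\gamma$ uniform, and change only the reset at step $L-1$. Let $x\ge\frac18$ be the probability of that reset. Let $y\le m$ be the probability of starting inner and playing 1 through step $L-1$. Neither depends on $j$. Let this reset choose type $\theta(j)$ with probability
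$$
\frac12-\frac y{2x}\ge\frac13,
$$
and type $1-\theta(j)$ otherwise. Step (iii) is unaffected. Given $j$, the type of an inner state at step $L$ is now exactly fair. Every single transition therefore has information zero.

**Step (vi): Choosing $m$.** For trajectories, let $m_0=(1\wedge\mathcal E_{\rm full}\wedge\mathcal E_{\rm prod})/100$. Choose $m\in[m_0/2,m_0]$ such that $\Pi$ is rational. Then
$$
\lambda\le(0.02)^L\big(\kappa_2\epsilon+d_{\mathcal F}/K\big)\le\tfrac18\max\{\kappa_2\epsilon,\ d_{\mathcal F}/K\}.
$$
So Case I or Case II applies, and (6) gives $\mathfrak M\ge c(1\wedge\mathcal E_{\rm full}\wedge\mathcal E_{\rm prod})$.

For unlinked transitions, Case III with $m=(1\wedge\mathcal E_{\rm full})/100$ gives $\mathfrak M\ge c(1\wedge\mathcal E_{\rm full})$.

**Step (vii): The additive terms.** The next two constructions work in both formats. We pad them to horizon $H$ with single-state steps of reward zero, at which $\mu_h=\eta_h=q_h$.

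First, take Case II with $L=1$ and delete $j$ from the final state. Let the reward there be $r_2(b)=b$ and $r_2(\mathrm{out})=0$. Put $\mathcal F_2=\{0,r_2\}$ and $\mathcal G_2=\{r_2\}$. Let $\eta_2$ be uniform on the three states with action 1, so that $1+\chi^2(q_2,\eta_2)\le3$. Completeness holds because $\mathcal P_1r_2=\theta I_1$. Only the step-1 transitions carry information. For $m=(1\wedge\kappa_1\sqrt{d_{\mathcal F}/K})/100$, their total is at most $2K\lambda\le d_{\mathcal F}/2$. Thus (6) holds for this $m$.

Second, define $M$ from $d_{\mathcal G}$ instead of $d_{\mathcal F}$. Use a single step with $j\sim U$ and state $(j,\mathrm{in})$ with probability $m$, or $(j,\mathrm{out})$ otherwise. Let $r_1=\theta(j)\mathbf 1\{\mathrm{in}\}$ and $\pi_0=\pi$. Let $\mathcal F_1=\mathcal G_1$ consist of zero and these $2M$ rewards. Let $\eta_1$ put mass $w\bar U$ on the in states and $(1-w)U$ on the out states. The preference calculations in Steps (iii) and (iv) give (6) with $m=(1\wedge\kappa_2\sqrt{d_{\mathcal G}/n})/100$.

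The largest of the three lower bounds is at least $c(1\wedge\mathcal E)$. ∎

## C Proof of Theorem 4.5

We hide the reward from the transitions with a one-time pad. We hide its mean from the preferences by matching moments, a method used for bandit OPE by Ma et al. (2022). Constants here may depend on $\alpha,d,\zeta$. We again reveal exact rewards.

**Step (i): Rewards.** Fix an integer $k\ge2$ with $\frac k{k-1}\cdot\frac\alpha d\le\zeta$, and put $B=\lceil8(2n)^{k/(k-1)}\rceil$. Choose $B(2^k-1)$ disjoint cubes in $[0,1]^d$ with side of order $B^{-1/d}$. Group them into $B$ blocks of equal size.

Independently in each block, match the cubes uniformly at random with the nonempty subsets of $[k]$. Let $A_j$ be the subset assigned to cube $j$. Under hypothesis $\sigma\in\{0,1\}$, put $\theta_j=(|A_j|+\sigma)\bmod2$.

Let $\phi_j$ be a rescaled smooth bump supported in cube $j$ and equal to 1 on its central half. Set $r_1=r_2=0$ and $r_3=a_0\sum_j\theta_j\phi_j$, where $a_0=cB^{-\alpha/d}$. For small $c$, the reward $r_3$ takes values in $[0,1]$ and lies in the unit Hölder ball.

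**Step (ii): Dynamics.** Let $N=8(3K+2n)^2$. In the central quarter of each cube, choose $N$ points of the grid $\ell\mathbb Z^d$. Here $\ell$ is a power of $\frac12$ of order $(BN)^{-1/d}$, with a sufficiently small constant. Let $\xi$ be uniform on these points. Give each point $z$ an independent fair bit $\omega_z$, and write $j(z)$ for its cube.

Let $\delta$ be a power of $\frac12$ of order $\ell^{\lceil\alpha\rceil+1}$, with $\delta\le\ell/8$. On the cube of side $\ell/2$ centered at $z$, the dynamics translate the first coordinate by
$$
\delta(\omega_z\oplus a)\quad\text{at step 1 under action }a,\qquad
\delta(\omega_z\oplus1\oplus\theta_{j(z)})\quad\text{at step 2}.
$$
Extend these displacements by a smooth cutoff supported in the cube of side $\ell$ around $z$.

The resulting maps have bounded derivatives up to order $\lceil\alpha\rceil+1$. Composition with them therefore multiplies Hölder norms by at most a constant $C_0$. Let $\mathcal F_h$ be the ball of radius $C_0^{3-h}$ for each action. Then completeness holds.

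The target always plays 1. The behavior is uniform at step 1 and plays 1 afterwards, so $q_h\le2\mu_h$.

Starting from $z$, the target's total displacement is $\delta$ times an integer of parity $\theta_{j(z)}$. Hence
$$
g(s)=a_0\operatorname{dist}(s_1/\delta,\,2\mathbb Z)
$$
equals $r_3$ on the support of $q_3$, where $s_1$ denotes the first coordinate. This function is a scaled $\log_2(1/\delta)$-fold iterate of the tent map. It is therefore a ReLU network of the stated size (Telgarsky, 2016). Put $\mathcal G_3=\{g\}$ and $\mathcal G_1=\mathcal G_2=\{0\}$.

**Step (iii): Preferences.** Let $\eta_1=\mu_1$ and $\eta_2=\mu_2$. These laws are the same in all instances. Let $\eta_3$ be $q_3$ reweighted in proportion to $|A_j|$. Then $\epsilon=0$, and every block has mass $1/B$. For a uniform nonempty $A\subseteq[k]$, the inequality $1/|A|\le2/(|A|+1)$ gives
$$
1+\chi^2(q_3,\eta_3)=\mathbb E|A|\cdot\mathbb E|A|^{-1}\le\frac{2\cdot4^k}{(2^k-1)^2}\le4.
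$$

**Step (iv): Indistinguishability.** With probability at least $\frac78$, no point $z$ occurs twice among the transitions and the draws from $\eta_3$. Up to total variation $\frac18$ under each hypothesis, we may thus use a fresh bit $\omega$ for each observation.

A step-1 transition then shows one fair bit. A step-2 transition shows $\omega\oplus a$ and $\omega\oplus1\oplus\theta_j$, where the earlier action $a$ is fair and unobserved. These are two independent fair bits. A step-3 state shows only their sum. The transitions are therefore uninformative, and the data can be simulated from the $2n$ pairs $(j,\theta_j)$ drawn under $\eta_3$.

For $1\le l<k$, the finite-difference identity gives $\sum_{A\subseteq[k]}(-1)^{|A|}|A|^l=0$. So the power sums
$$
S_{b,l}=\sum_{A\ne\emptyset:\ |A|+\sigma\equiv b}|A|^l
$$
do not depend on $\sigma$. Consider a sequence of fewer than $k$ draws from one block. Suppose it shows $t$ distinct cubes, with multiplicities $l_i$ and bits $b_i$. Up to a factor independent of $\sigma$, its probability is
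$$
\sum_{A_1,\dots,A_t\text{ distinct}}\ \prod_{i=1}^t\mathbf 1\{|A_i|+\sigma\equiv b_i\}\,|A_i|^{l_i}.
$$
By inclusion–exclusion, this is a polynomial in the $S_{b,l}$ with $1\le l<k$. It is therefore the same under both hypotheses.

The block counts have the same law under both hypotheses. Some block receives at least $k$ draws with probability at most $(2n)^k/B^{k-1}\le\frac18$. Altogether, the two mixtures are at total variation distance at most $\frac38$.

There is one more odd subset than nonempty even subsets, so the values differ by $a_0/(2^k-1)$. By (7), the error is at least $ca_0\ge c'n^{-\zeta}$. ∎

## D Auxiliary Lemmas

Suppose two priors have constant values $v_0,v_1$ and induce data laws $\mathbb P_0,\mathbb P_1$. Integrating the triangle inequality against $\mathbb P_0\wedge\mathbb P_1$ gives Le Cam's bound
$$
\max_\sigma\mathbb E_\sigma|\widehat v-v_\sigma|\ge\tfrac12|v_1-v_0|\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{7}
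$$

**Lemma D.1.** *Let $(X_\phi)_{\phi\in I}$ be a finite family with $|X_\phi|\le b$ and $\mathbb EX_\phi^2\le b\,\mathbb EX_\phi$. Let $\bar X_\phi$ be the mean of $N$ i.i.d. copies. Then*
$$
\mathbb E\max_\phi\Big(|\bar X_\phi-\mathbb EX_\phi|-\tfrac12\mathbb EX_\phi\Big)_+\le\frac{Cb\log(2|I|)}N .
$$

*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-2|I|e^{-x}$ every deviation is at most $\sqrt{2bx\,\mathbb EX_\phi/N}+2bx/N$. This is at most $\frac12\mathbb EX_\phi+3bx/N$. Integrate the tail. ∎

**Lemma D.2.** *Partition $[N]$ uniformly at random into blocks of prescribed sizes. Given the partition, draw $k$ labels independently, each uniformly from a prescribed block of size at least $\rho N$. Their joint law is within total variation $k^2/(\rho N)$ of the uniform law on $[N]^k$.*

*Proof.* Both laws are invariant under permutations of $[N]$, so they agree conditionally on the labels being distinct. Under each, a repetition has probability at most $k^2/(2\rho N)$. ∎

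The last lemma is an instance of the second-moment method (Ingster and Suslina, 2003).

**Lemma D.3.** *Under hypothesis $(i,\sigma)\in[M]\times\{0,1\}$, suppose that independent observations $(z,j)$, indexed by $k$, have laws*
$$
Q_k(z)\,U(j)\,\Lambda_{k,\sigma}(z,j_i),\qquad\text{where}\quad\tfrac13\sum_{t=1}^3\Lambda_{k,\sigma}(z,t)=1\ \text{ for all }z.
$$
*Call $\iota_{k,\sigma}=\mathbb E_{Q_k\otimes U}(\Lambda_{k,\sigma}-1)^2$ the information of observation $k$. If $\sum_k\iota_{k,\sigma}\le\log(M/4)$ for both $\sigma$, then the two mixtures over uniform $i$ are at total variation distance at most $\frac12$.*

*Proof.* Let $\mathbb Q=\bigotimes_k(Q_k\otimes U)$. For $i\ne i'$, the coordinates $j_i$ and $j_{i'}$ are independent under $U$. The product of the corresponding likelihood ratios therefore has $\mathbb Q$-mean one. Only the terms with $i=i'$ contribute to the divergence, so
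$$
\chi^2(\mathbb P_\sigma,\mathbb Q)=\frac1M\Big(\prod_k(1+\iota_{k,\sigma})-1\Big)\le\frac14.
$$
Each mixture is thus within total variation $\frac14$ of $\mathbb Q$. ∎
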